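\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ot}{\widetilde O}
\allowdisplaybreaks

\title{Polynomial Superiority of Multi-Head Attention\\ in In-Context Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare single-head and multi-head softmax attention on in-context linear regression with $D$ examples. Existing comparisons use centered Gaussian features, where both losses have order $1/D$ and extra heads only improve a constant. We show that, among feature distributions with an exponential moment and a density bounded below near the origin, this is the only case in which one head attains the rate $1/D$. If the features are centered and their first nonzero cumulant beyond the covariance has order $k$, the best single-head loss over all weights is $D^{-(k-2)/(k-1)+o(1)}$. We also find its exact leading constant outside one degenerate family. If the features have a nonzero mean, the best single-head loss is at least $(\log D)^{-C}$. Two heads achieve $O(1/D)$ in every case. For centered Gaussian features we determine the single-head optimum over all weights, and show that two heads beat it by a factor larger than $e$ in every dimension $d\ge2$.
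\end{abstract}

\section{Introduction}

In in-context learning (ICL), a trained transformer reads labeled examples in its prompt and predicts the label of a query, with no update of its weights. Linear regression is the standard model problem for this ability \citep{garg2022,vonoswald2023,zhang2024}.

It is also a setting in which the value of several attention heads can be measured. For standard Gaussian features and $D$ examples, \citet{cui2024} compute the $1/D$ term of the loss of a single softmax head, with the value weights held fixed and supported on the label. Their main result, Theorem 4.2 together with Proposition 4.1, gives a two-head model with a smaller $1/D$ term. \citet{chen2024} study Gaussian features whose dimension is proportional to $D$. They find the approximately optimal single head when labels do not enter the attention scores, and they obtain a multi-head gain proportional to the number of tasks. \citet{he2025} show that, on one Gaussian task, two heads approximate a debiased step of gradient descent and outperform one head.

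For a single task in fixed dimension, the gain in these comparisons is a constant factor. We show that this depends on a special property of the centered Gaussian law. For every other distribution in a broad class, \textbf{a second head improves the rate in $D$}. Our lower bounds hold for all single-head weights, of any size and with any dependence on $D$.

The paper makes three contributions.

First, we determine the best single-head loss for centered features. It has order $D^{-1/2}$ when the third cumulant is nonzero, $D^{-2/3}$ when the first nonzero higher cumulant is the fourth, and so on. We obtain the exact leading constant, apart from one degenerate family where we obtain the rate up to logarithms. (Section \ref{sec:single})

Second, we deduce that two heads beat the best single head by a power of $D$ for every centered non-Gaussian distribution in the class. In the Gaussian setting of \citet{cui2024}, we remove their restrictions on the single head and show that the gain exceeds $e$. (Section \ref{sec:multi})

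Finally, we show that any nonzero feature mean, even for Gaussian features, limits one head to a polylogarithmic rate, while two heads keep the rate $1/D$. All our results allow correlated features and prior knowledge about the task. (Section \ref{sec:other})

\section{Other Related Works}

Several works describe softmax attention on long prompts at fixed weights. On Gaussian tokens the limit is affine in the query \citep{castin2025}, and \citet{boursier2025} use this fact to transfer training results from linear to softmax attention. \citet{bohbot2025} study the speed of convergence to the limit. For general tokens the limit is the gradient of the cumulant generating function; see, e.g., \citet{xu2026}. We use this description, but fixed-weight limits do not control the optimum, because the best weights can diverge with $D$. \citet{gabet2026} separate one head from two in a different problem, the exact representation of a Gaussian mixture denoiser with an infinite prompt.

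Our two-head construction is not new. The use of a second head to cancel the constant term of the softmax appears in \citet{vonoswald2023} and is developed by \citet{he2025}. What is new here is the single-head optimum and the separations that follow from it.

\section{Notations}

We use the prompt format and architecture of \citet{cui2024}:
\[
E=\begin{pmatrix}x_1&\cdots&x_D&x_q\\ y_1&\cdots&y_D&0\end{pmatrix},\qquad
f(E)=E+W_{out}\,\mathrm{concat}(H_1,\dots,H_h),
\]
where $H_j=W_j^VE\cdot\mathrm{softmax}\big((W_j^KE)^\top W_j^QE\big)$ and the softmax acts on columns. The width of a head is unrestricted, so a normalization factor or a linear read-in layer in front of the heads can be absorbed in these matrices. The prediction $\widehat y_q=f(E)_{d+1,D+1}$ is a sum of $h$ terms, each of the form
\begin{equation}\label{eq:head}
\frac{\sum_{i=1}^D(u^\top x_i+vy_i)\exp(x_i^\top Ax_q+y_ib^\top x_q)+u^\top x_q\exp(x_q^\top Ax_q)}
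{\sum_{i=1}^D\exp(x_i^\top Ax_q+y_ib^\top x_q)+\exp(x_q^\top Ax_q)} .
\end{equation}
Every head has its own $A\in\R^{d\times d}$, $b,u\in\R^d$ and $v\in\R$. The loss is $L=\E(\widehat y_q-y_q)^2$. We write
\[
L_h^*(D)=\inf L
\]
for its infimum over all weights of all $h$ heads. Norms are Euclidean for vectors and Frobenius for matrices. In all asymptotic statements $D\to\infty$, and the dimension and data distribution are fixed.

\section{Superiority of Multi-Head Attention}

We state the data model, then the best performance of one head, and then the comparison with several heads.

\subsection{Assumptions}

\begin{assumption}[Data Generation Model]\label{as:data}
Let $d\ge2$. The features $x_1,\dots,x_D,x_q$ are i.i.d.\ with law $P$ and independent of $\theta$. The labels are $y=\theta^\top x$. Moreover:
\begin{itemize}
\item $\E e^{a\|x\|}<\infty$ for some $a>0$.
\item $P$ has a density that is bounded away from zero on some ball centered at the origin.
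\item $\E\|\theta\|^2<\infty$, and $\theta$ has a density that is bounded away from zero on every bounded set.
\end{itemize}
\end{assumption}

The model of \citet{cui2024} is the case $P=N(0,I_d)$, $\theta\sim N(0,I_d/d)$. We do not use their lazy training assumption.

Let $\mu$ and $\Sigma\succ0$ be the mean and covariance of $P$, and let $\Lambda(t)=\log\E e^{t^\top x}$. Near the origin,
\[
\nabla\Lambda(t)=\sum_{j\ge1}K_j(t),\qquad K_1(t)=\mu,\quad K_2(t)=\Sigma t,\quad K_j(t)=\frac{\kappa_j(\cdot,t,\dots,t)}{(j-1)!},
\]
where $\kappa_j$ is the $j$th cumulant tensor. Define
\[
k=\min\{j\ge3:\kappa_j\ne0\},
\]
so that $k=\infty$ exactly when $P$ is Gaussian. Put $\alpha=\E\,\theta^\top\Sigma\theta$. When $\mu=0$ and $k<\infty$, put
\[
\beta=\min_{B\in\R^{d\times d}}\E\Big[\theta^\top\big(K_k(\Sigma^{-1}x_q)-Bx_q\big)\Big]^2 .
\]
Then $\beta>0$, because a nonzero homogeneous polynomial of degree at least two is not linear on any ball.

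We call $P$ \emph{degenerate} if $k=3$ and the orthogonal projection of $x$ onto some $(d-1)$-dimensional subspace is exactly Gaussian.

\subsection{Optimal Solution for Single-Head Attention}\label{sec:single}

\begin{theorem}[Best Single Head over All Weights]\label{thm:single}
Let Assumption \ref{as:data} hold with $\mu=0$.
\begin{enumerate}
\item[(a)] If $P$ is neither Gaussian nor degenerate, then
\begin{equation}\label{eq:main}
L_1^*(D)=(1+o(1))\,(k-1)\,\beta^{\frac1{k-1}}\left(\frac{\alpha}{(k-2)D}\right)^{\frac{k-2}{k-1}} .
\end{equation}
\item[(b)] If $P$ is degenerate, the right side of \eqref{eq:main} is still an upper bound, and $L_1^*(D)\ge D^{-1/2}(\log D)^{-C}$ for some constant $C$ and all large $D$.
\item[(c)] If $P$ is Gaussian, then
\[
L_1^*(D)=(1+o(1))\frac{\alpha\,c_d}{D},\qquad c_d=\min_{\tau>0}e^{(d+2)\tau}\coth\tau>e\,(d+2).
\]
\end{enumerate}
\end{theorem}

The rate in \eqref{eq:main} comes from a conflict between bias and variance. Take $u=b=0$ and $A\approx\Sigma^{-1}/v$. On a long prompt the head outputs approximately $v\theta^\top\nabla\Lambda(\Sigma^{-1}x_q/v)$. The part of this that is nonlinear in $x_q$ has size $|v|^{-(k-2)}$, so $|v|$ must be large. But the attention weights are then nearly uniform, and the output contains $v$ times the average label, which has variance $\alpha v^2/D$. Formula \eqref{eq:main} is the minimum of $\beta v^{-2(k-2)}+\alpha v^2/D$, attained at $|v|\asymp D^{1/(2k-2)}$.

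The main work is to show that no other weights do better. A head could attend sharply to a few examples or to the query. It could also use labels as keys and features as values, through $b$ and $u$. We first remove the query token by a resampling argument. We then use an exact first-order differential identity in $(\theta,x_q)$ to show that every head with small loss has $\|A\|+\|b\|=O(\log D)$. This bound lets us compare Taylor coefficients on a small ball of queries, which determines the form of the weights. The proof is in Appendices \ref{app:structure} and \ref{app:single}.

\begin{remark}
The constant $c_d$ is the minimum over $v$ of the expression in Theorem 4.1 of \citet{cui2024}. Part (c) proves that this value is the optimum over all single heads, including those with $u\ne0$ or with $v$ depending on $D$. A factor $e$ also appears in the high-dimensional single-head analysis of \citet{chen2024}.
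\end{remark}

\subsection{Multi-Head Attention is Polynomially Better}\label{sec:multi}

A second head removes the conflict, because it can subtract the average label. Define
\[
\gamma=\E\Big[\theta^\top\big((x_1-\mu)(x_1-\mu)^\top\Sigma^{-1}-I_d\big)x_q\Big]^2 .
\]

\begin{theorem}[Multi-Head Attention is Polynomially Better]\label{thm:multi}
Under Assumption \ref{as:data}, for every $h\ge2$,
\begin{equation}\label{eq:two}
L_h^*(D)\le(\gamma+o(1))/D .
\end{equation}
If $\mu=0$ and $P$ is not Gaussian, then
\[
L_1^*(D)\ge D^{\frac1{k-1}-o(1)}\,L_h^*(D),
\]
and the factor is at least a positive constant times $D^{1/(k-1)}$ unless $P$ is degenerate. If $P$ is a centered Gaussian, then $\gamma=\alpha(d+1)$, and for all large $D$,
\[
L_1^*(D)>e\,\frac{d+2}{d+1}\,L_h^*(D).
\]
\end{theorem}

The proof is in Appendix \ref{app:multi}.

\textbf{Examples.} Let $\theta\sim N(0,I_d/d)$, and let $x$ have i.i.d.\ centered coordinates with unit variance, moments $m_j$ and scalar cumulants $\kappa_j$. Then
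\[
\alpha=1,\qquad \beta=\Big(\frac{\kappa_k}{(k-1)!}\Big)^2(m_{2k-2}-m_k^2),\qquad \gamma=d+m_4-2 .
\]
Table \ref{tab} evaluates the two theorems. The exponential example is not degenerate, since every nonzero linear combination of its coordinates has a positive fourth cumulant.

\begin{table}[ht]
\centering
\caption{Leading terms of the loss as $D\to\infty$.}\label{tab}
\begin{tabular}{lccc}
\toprule
Coordinates of $x$ & $k$ & Best single head & Two heads (upper bound)\\
\midrule
Centered exponential & $3$ & $2\sqrt5\,D^{-1/2}$ & $(d+7)/D$\\
Laplace & $4$ & $\frac92D^{-2/3}$ & $(d+4)/D$\\
Uniform & $4$ & $9\cdot4375^{-1/3}D^{-2/3}$ & $(d-\frac15)/D$\\
Gaussian & $\infty$ & $c_d/D$ & $(d+1)/D$\\
\bottomrule
\end{tabular}
\end{table}

\section{Other Scenarios}\label{sec:other}

\subsection{Features with Nonzero Mean}

When $\mu\ne0$, the average label is a bias that does not shrink with $D$, and the separation is much larger.

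\begin{theorem}\label{thm:mean}
Let Assumption \ref{as:data} hold with $\mu\ne0$. Then $L_1^*(D)\ge(\log D)^{-C}$ for some constant $C$ and all large $D$.
\end{theorem}

The proof is in Appendix \ref{app:mean}. The theorem applies to $N(\mu,I_d)$ for any fixed $\mu\ne0$. On long prompts, one head reaches loss $\varepsilon$ only if $D\ge\exp(\varepsilon^{-1/C})$, whereas two heads need $D=O(1/\varepsilon)$ by \eqref{eq:two}. Together, Theorems \ref{thm:single} and \ref{thm:mean} show that, under Assumption \ref{as:data},
\[
L_1^*(D)=O(1/D)\quad\text{if and only if}\quad P\text{ is a centered Gaussian.}
\]

\subsection{Prior Knowledge and Correlated Features}

Assumption \ref{as:data} allows any covariance $\Sigma\succ0$. It also allows the prior $\theta\sim N(\theta_0,\sigma^2I_d/d)$ of \citet{cui2024} for every fixed $\sigma>0$. Changing the prior, or applying an invertible linear map to the features, leaves the exponents unchanged. For centered Gaussian features, the guaranteed gain $c_d/(d+1)$ is unchanged as well.

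\subsection{Discrete Features}

The density condition cannot simply be dropped. If $x$ is uniform on $\{-1,1\}^d$, then $\nabla\Lambda(x_q)=\tanh(1)\,x_q$ on the support. The head with $A=I_d$, $u=b=0$ and $v=1/\tanh(1)$ therefore has loss $O(1/D)$, by Lemma \ref{lem:soft}.

\section{Conclusion}

We determined the best performance of one softmax head in in-context linear regression. Its rate is set by the first cumulant at which the features differ from a centered Gaussian, while two heads always achieve $O(1/D)$. The constant-factor advantage known for centered Gaussian features is thus the smallest that occurs in our class.

Several questions remain. We do not determine the leading constant for degenerate distributions, and we do not claim that $\gamma$ is the best multi-head constant. Our labels are noiseless and the dimension is fixed. Finally, we study optimal weights, and leave open whether training finds them.

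\begin{thebibliography}{99}
\bibitem[Bohbot et al.(2025)]{bohbot2025} L. Bohbot et al. Token sample complexity of attention. Preprint, 2025.
\bibitem[Boursier and Boyer(2025)]{boursier2025} E. Boursier and C. Boyer. Softmax as linear attention in the large-prompt regime: a measure-based perspective. arXiv:2512.11784, 2025.
\bibitem[Castin et al.(2025)]{castin2025} V. Castin, P. Ablin, J. A. Carrillo and G. Peyr\'e. A unified perspective on the dynamics of deep transformers. Preprint, 2025.
\bibitem[Chen et al.(2024)]{chen2024} S. Chen, H. Sheen, T. Wang and Z. Yang. Training dynamics of multi-head softmax attention for in-context learning: emergence, convergence, and optimality. COLT, 2024. arXiv:2402.19442.
\bibitem[Cui et al.(2024)]{cui2024} Y. Cui, J. Ren, P. He, J. Tang and Y. Xing. Superiority of multi-head attention in in-context linear regression. arXiv:2401.17426, 2024.
\bibitem[Gabet et al.(2026)]{gabet2026} S. Gabet, E. Boursier and C. Boyer. Softmax attention on Gaussian mixtures: linear when it can, selective when it must. arXiv:2610.11798, 2026.
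\bibitem[Garg et al.(2022)]{garg2022} S. Garg, D. Tsipras, P. Liang and G. Valiant. What can transformers learn in-context? A case study of simple function classes. NeurIPS, 2022.
\bibitem[He et al.(2025)]{he2025} J. He, X. Pan, S. Chen and Z. Yang. In-context linear regression demystified: training dynamics and mechanistic interpretability of multi-head softmax attention. ICML, 2025. arXiv:2503.12734.
\bibitem[von Oswald et al.(2023)]{vonoswald2023} J. von Oswald et al. Transformers learn in-context by gradient descent. ICML, 2023.
\bibitem[Xu and Fang(2026)]{xu2026} H. Xu and G. Fang. Self-attention as a covariance readout: a unified view of in-context learning and repetition. arXiv:2605.10466, 2026.
\bibitem[Zhang et al.(2024)]{zhang2024} R. Zhang, S. Frei and P. L. Bartlett. Trained transformers learn linear models in-context. JMLR, 25, 2024.
\end{thebibliography}

\appendix
\section{Proofs}

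Write $q=x_q$ and $y=\theta^\top q$. For a single head $(A,b,u,v)$ with loss $L$, set
\[
T_\theta=A+\theta b^\top,\quad t=T_\theta q,\quad w=u+v\theta,\qquad M=\|A\|+\|b\|,\quad N=\|u\|+|v|,\qquad \delta=\sqrt L+1/D .
\]
Let $F(t)=\log\sum_{i\le D}e^{t^\top x_i}$. Then \eqref{eq:head} reads
\begin{equation}\label{eq:split}
\widehat y=(1-p)\,g+p\,u^\top q,\qquad g=w^\top\nabla F(t),\qquad p=\frac{e^{q^\top Aq}}{e^{q^\top Aq}+e^{F(t)}} .
\end{equation}
Here $p$ is the attention weight of the query, and $g$ is the prediction with the query token removed. Let $\ell(\theta,q)=\E[(\widehat y-y)^2\mid\theta,q]$. Where $\Lambda$ is finite near $t$, let $G=w^\top\nabla\Lambda(t)$.

Throughout, $D$ is large. The constants $c,C$, and those in $\lesssim$ and $O(\cdot)$, may depend on the data distribution but not on $D$ or on the weights. We write $\Ot(z)$ for a quantity of norm at most $Cz(\log D)^C$. Fix $r>0$ such that the density of $P$ is bounded below on the ball $\mathbb B(0,4r)$.

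\subsection{Structure of a Single Head with Small Loss}\label{app:structure}

This subsection does not assume $\mu=0$. The first lemma is the standard expansion of a self-normalized average, and it does not use the density of $P$. Put
\[
W_i=e^{t^\top x_i-\Lambda(t)},\qquad \psi_i=W_i\big(x_i-\nabla\Lambda(t)\big),\qquad S(t)=\E\,\psi_1\psi_1^\top .
\]
Then $\E W_i=1$ and $\E\psi_i=0$. The matrix $S(t)$ is continuous near $0$, with $S(0)=\Sigma$. Bars denote averages over $i\le D$.

\begin{lemma}\label{lem:soft}
Suppose that $\E e^{7t_0\|x\|}<\infty$. If $\|t\|\le t_0$ and $q^\top Aq\le C_0$, then
\[
\Big|\sqrt{\ell(\theta,q)}-\sqrt{(G-y)^2+w^\top S(t)w/D}\Big|\le C\,\frac{\|w\|+\|u\|\|q\|}{D},
\]
where $C$ depends only on $P$, $t_0$ and $C_0$.
\end{lemma}

\begin{proof}
Condition on $(\theta,q)$. By the Marcinkiewicz--Zygmund inequality, $\bar\psi$ and $\bar W-1$ are $O(D^{-1/2})$ in $L^6$. Also $1/\bar W\le D^{-1}\sum_iW_i^{-1}$ is bounded in $L^6$. We have
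\[
\nabla F(t)-\nabla\Lambda(t)=\bar\psi/\bar W=\bar\psi+\bar\psi(1-\bar W)/\bar W .
\]
By H\"older's inequality, the last term is $O(1/D)$ in $L^2$, and $\nabla F(t)$ is bounded in $L^3$. Moreover $p\le e^{C_0-\Lambda(t)}/(D\bar W)$ is $O(1/D)$ in $L^6$. By \eqref{eq:split}, $\widehat y-y$ therefore differs from $G-y+w^\top\bar\psi$ by $O((\|w\|+\|u\|\|q\|)/D)$ in $L^2$. The latter variable has second moment $(G-y)^2+w^\top S(t)w/D$.
\end{proof}

Next we remove the query token, with no bound on the weights.

\begin{lemma}\label{lem:query}
There are constants $c_0,c_1,\rho>0$ with the following property. For every head there are a ball $\Theta\subset\mathbb B(0,2)$ of radius $c_1$ and a realization of $x_1,\dots,x_D$ such that
\begin{align}
&\|T_\theta q\|\ge c_1(\|Aq\|+|b^\top q|)\quad\text{for all }\theta\in\Theta,\ q\in\R^d,\label{eq:q1}\\
&F(t)\ge\log(c_0D)+r\|t\|\quad\text{for all }t\in\R^d,\label{eq:q2}\\
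&\int_\Theta\int_{\mathbb B(0,\rho)}(g-y)^2\,dq\,d\theta\lesssim\delta^2 .\label{eq:q3}
\end{align}
\end{lemma}

\begin{proof}
\emph{Choice of $\Theta$.} Let $(n',n'')\in\R^d\times\R$ be a unit vector orthogonal to the range of $q\mapsto(Aq,b^\top q)$. Let $\hat u$ be a unit vector with $\hat u^\top u=\|u\|$. Then
\[
n'^\top T_\theta q=(n'^\top\theta-n'')\,b^\top q,\qquad \hat u^\top w=\|u\|+v\,\hat u^\top\theta .
\]
For two affine functions $a_1,a_2$ with unit coefficient vectors, $\max_{\|\theta\|\le1}\min(|a_1(\theta)|,|a_2(\theta)|)$ is positive and continuous in the coefficients. By compactness it is bounded below. Such functions are $1$-Lipschitz. Hence there is a ball $\Theta\subset\mathbb B(0,2)$ of constant radius on which $|b^\top q|\lesssim\|T_\theta q\|$ and $N\lesssim\|w\|$. Since $\|Aq\|\le\|T_\theta q\|+2|b^\top q|$, we obtain \eqref{eq:q1} with some $c_1\le1$, after shrinking $\Theta$ to radius $c_1$.

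\emph{A likely event.} Let $\mathcal G$ be the event that
\[
\sum_{i=2}^De^{t^\top x_i}\ge c_0De^{r\|t\|}\quad\text{for all }t .
\]
It implies \eqref{eq:q2} and does not involve $x_1$. Take a finite $\frac12$-net $\{\nu_j\}$ of the unit sphere. For each $t$, the inequality $t^\top x\ge r\|t\|$ holds throughout one of the balls $\mathbb B(3r\nu_j,r/2)$. Each of these balls has positive probability. By the law of large numbers, $\mathbb P(\mathcal G)\ge1/2$ for small $c_0$ and large $D$.

\emph{The query weight.} Let $\rho=c_1r/5$, and fix $\theta\in\Theta$ and $\|q\|\le\rho$. By \eqref{eq:q1}, $q^\top Aq\le r\|t\|/5$. So $p\le1/(c_0D)$ on $\mathcal G$. We claim that
\begin{equation}\label{eq:Np}
N^2\,\E[p^2\mathbf 1_{\mathcal G}\mid\theta,q]\lesssim\ell(\theta,q)+D^{-2}.
\end{equation}
If $\|w\|\le10|y|/r$, then $N\lesssim1$ and the claim is clear. Otherwise, condition on $x_2,\dots,x_D$ in $\mathcal G$ and write
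\[
\widehat y-y=\frac{\xi(x_1)+Q}{Z+e^{t^\top x_1}},\qquad \xi(x)=(w^\top x-y)e^{t^\top x},\qquad Z=e^{q^\top Aq}+\sum_{i=2}^De^{t^\top x_i}\ge e^{r\|t\|},
\]
where $Q$ does not depend on $x_1$. Choose a sign $\sigma$ with $\sigma w^\top t\ge0$. There is a unit vector $\nu$ with $\sigma w^\top\nu\ge\|w\|/\sqrt2$ and $t^\top\nu\ge\|t\|/\sqrt2$. On the ball $\mathbb B_1=\mathbb B(r\nu/2,r/8)$ we have $\sigma w^\top x\ge r\|w\|/5$ and $t^\top x\ge r\|t\|/5$. As $|y|<r\|w\|/10$,
\[
\sigma\xi\ge\tfrac r{10}\|w\|e^{r\|t\|/5}\ \text{ on }\mathbb B_1,\qquad \sigma\xi\le0\ \text{ on }-\mathbb B_1 .
\]
Thus $|\xi+Q|\ge\frac r{20}\|w\|e^{r\|t\|/5}$ throughout one of the two balls. Both balls have probability at least $c$, and on both the denominator is at most $2Z$. It follows that
\[
\E_{x_1}(\widehat y-y)^2\gtrsim\|w\|^2e^{2r\|t\|/5}/Z^2 .
\]
Since $p\le e^{r\|t\|/5}/Z$ for every $x_1$, and $N\lesssim\|w\|$, this proves \eqref{eq:Np}.

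On $\mathcal G$ we have $p\le1/2$, so \eqref{eq:split} gives $|g-y|\le2|\widehat y-y|+C(N+1)p$. Hence $\E[(g-y)^2\mathbf 1_{\mathcal G}\mid\theta,q]\lesssim\ell(\theta,q)+D^{-2}$. Integrate over $\Theta\times\mathbb B(0,\rho)$, where the density of $(\theta,q)$ is bounded below. As $\mathbb P(\mathcal G)\ge1/2$, some realization in $\mathcal G$ satisfies \eqref{eq:q3}.
\end{proof}

The next lemma is the key step.

\begin{lemma}\label{lem:log}
There is $\delta_0\in(0,1]$ such that every head with $\delta\le\delta_0$ has $M\lesssim\log D$.
\end{lemma}

\begin{proof}
Fix $\Theta$ and the realization from Lemma \ref{lem:query}, and let $\varphi_\theta(q)=F(T_\theta q)$. Differentiating $g$ gives
\[
\nabla_\theta g=v\nabla F(t)+(b^\top q)\nabla^2F(t)w,\qquad \nabla_qg=T_\theta^\top\nabla^2F(t)w .
\]
The operator $\mathcal D=T_\theta^\top\nabla_\theta-(b^\top q)\nabla_q$ cancels the Hessian terms, and with them all dependence on $u$:
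\begin{equation}\label{eq:identity}
\mathcal D(g-y)=v\nabla\varphi_\theta(q)-J_\theta q,\qquad J_\theta=A^\top+b\theta^\top-\theta b^\top .
\end{equation}

Let $\Theta'$ be the ball concentric with $\Theta$ of half the radius. For $\vartheta\in\Theta'$, let $\zeta$ be the translate by $\vartheta$ of a fixed smooth radial probability density supported in $\mathbb B(0,c_1/4)$. Then $\int\zeta(\theta)J_\theta\,d\theta=J_\vartheta$. Let $V$ be a smooth vector field supported in $\mathbb B(0,\rho/2)$ with $\|V\|_{C^1}\lesssim1$. Take the inner product of \eqref{eq:identity} with $\zeta(\theta)V(q)$ and integrate by parts. The coefficients of $\mathcal D$ and their derivatives are $O(M)$ on the support, so \eqref{eq:q3} yields
\begin{equation}\label{eq:weak}
\Big|\,v\iint\zeta\,V^\top\nabla\varphi_\theta\,dq\,d\theta-\int V^\top J_\vartheta q\,dq\,\Big|\lesssim\delta M .
\end{equation}
We use two fields $V$. Fix a smooth radial probability density $\chi$ supported in $\mathbb B(0,\rho/2)$, and write $\int\chi(q)qq^\top dq=\lambda I_d$.

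\emph{First field.} For a matrix $\Omega$ with $\|\Omega\|=1$, let $U(q)=\chi(q)\Omega q$ and $V(q)=U(q)-2^dU(2q)$. Then
\[
\int V^\top J_\vartheta q\,dq=\tfrac\lambda2\operatorname{tr}(\Omega^\top J_\vartheta).
\]
The function $\varphi^0_\theta(q)=\max_ix_i^\top T_\theta q$ is Lipschitz and positively homogeneous of degree one. So $\nabla\varphi_\theta^0(2q)=\nabla\varphi_\theta^0(q)$ almost everywhere, and a change of variables gives $\int V^\top\nabla\varphi^0_\theta\,dq=0$. Since $0\le\varphi_\theta-\varphi_\theta^0\le\log D$,
\[
\Big|\int V^\top\nabla\varphi_\theta\,dq\Big|=\Big|\int(\varphi_\theta-\varphi^0_\theta)\operatorname{div}V\,dq\Big|\lesssim\log D .
\]
Maximizing over $\Omega$ in \eqref{eq:weak} gives $\|J_\vartheta\|\lesssim|v|\log D+\delta M$ for all $\vartheta\in\Theta'$. As $d\ge2$, there are $\vartheta,\vartheta'\in\Theta'$ whose difference is orthogonal to $b$ and has length $c_1/4$. For them, $\|J_\vartheta-J_{\vartheta'}\|=\sqrt2\,c_1\|b\|/4$. The same bound therefore holds for $\|b\|$, and then for $\|A\|$. If $\delta_0$ is small, the term $\delta M$ can be absorbed, and
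\begin{equation}\label{eq:Mv}
M\lesssim|v|\log D .
\end{equation}

\emph{Second field.} Let $V(q)=\chi(q)q$. By convexity of $F$ and \eqref{eq:q2},
\[
q^\top\nabla\varphi_\theta(q)=t^\top\nabla F(t)\ge F(t)-F(0)\ge r\|t\|+\log c_0 .
\]
By \eqref{eq:q1}, the double integral in \eqref{eq:weak} is at least $cM-C$. So $|v|(cM-C)\lesssim M$. Either $M\le2C/c$, or $|v|\lesssim1$ and \eqref{eq:Mv} finishes the proof.
\end{proof}

We can now compare Taylor coefficients.

\begin{lemma}\label{lem:coef}
Every head with $\delta\le\delta_0$ has $N=\Ot(\delta\sqrt D)$. Moreover, for each fixed $j\ge1$, all coefficients of the polynomial
\[
(\theta,q)\mapsto(u+v\theta)^\top K_j(T_\theta q)-\mathbf 1_{\{j=2\}}\,\theta^\top q
\]
are $\Ot(\delta)$, with constants that may depend on $j$. In particular, the case $j=2$ gives
\begin{equation}\label{eq:three}
u^\top\Sigma A=\Ot(\delta),\qquad v\Sigma A+\Sigma ub^\top-I_d=\Ot(\delta),\qquad vb=\Ot(\delta).
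\end{equation}
\end{lemma}

\begin{proof}
Choose $t_0>0$ so small that Lemma \ref{lem:soft} applies, that $S(t)\succeq\Sigma/2$ for $\|t\|\le t_0$, and that $\Lambda$ is holomorphic near the closed complex ball of radius $t_0$. Let $\rho_D=c/\log D$ and substitute $q=\rho_Dz$. By Lemma \ref{lem:log}, for small $c$ we have $\|T_\theta q\|\le t_0$ and $|q^\top Aq|\le1$ whenever $(\theta,z)$ lies in the closed polydisc of radius $2$ in $\mathbb C^{2d}$. On this polydisc, $\Psi(\theta,z)=G-y$ is holomorphic and $|\Psi|\lesssim N+1$.

Let $\mathcal Q=[-1,1]^{2d}$. The density bounds give $\int_{\mathcal Q}\ell(\theta,\rho_Dz)\,d\theta\,dz\lesssim\rho_D^{-d}\delta^2$. Also $\int_{\mathcal Q}\|w\|^2\gtrsim N^2$. By Lemma \ref{lem:soft},
\[
\|\Psi\|_{L^2(\mathcal Q)}^2+N^2/D\lesssim\rho_D^{-d}\delta^2+N^2/D^2 .
\]
The last term can be absorbed on the left. Hence $N=\Ot(\delta\sqrt D)$ and $\|\Psi\|_{L^2(\mathcal Q)}=\Ot(\delta)$. In particular $|\Psi|\le D$ on the polydisc.

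By Cauchy's estimate, a Taylor coefficient of $\Psi$ of total degree $m$ has modulus at most $2^{-m}D$. Let $\Psi_0$ be the part of the Taylor series with degree at most $m_D=\lceil2\log_2D\rceil$ in each variable. Then $|\Psi-\Psi_0|\lesssim1/D\le\delta$ on $\mathcal Q$, so $\|\Psi_0\|_{L^2(\mathcal Q)}=\Ot(\delta)$.

Expand $\Psi_0$ in products of orthonormal Legendre polynomials. There are $(m_D+1)^{2d}$ terms, each with coefficient $\Ot(\delta)$. By Markov's inequality for polynomials, the $i$th derivative of the orthonormal Legendre polynomial of degree $m$ is at most $(m+1)^{2i+1/2}$ in modulus on $[-1,1]$. So every Taylor coefficient of $\Psi$ of fixed degree is $\Ot(\delta)$. Returning from $z$ to $q$ costs a fixed power of $\rho_D^{-1}$.

The polynomial in the statement is the part of $G-y$ of degree $j-1$ in $q$, and its total degree is at most $2j-1$. For $j=2$ it equals
\[
u^\top\Sigma Aq+\theta^\top(v\Sigma A+\Sigma ub^\top-I_d)q+(\theta^\top\Sigma\theta)\,vb^\top q,
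\]
which gives \eqref{eq:three}.
\end{proof}

\begin{lemma}\label{lem:cases}
Consider a sequence of heads, indexed by $D$, with $\delta=O(D^{-1/4})$. For each large $D$ we have $v\ne0$, and one of the following holds:
\begin{enumerate}
\item[(I)] $u/v=\Ot(\delta)$, $\ vb=\Ot(\delta)$ and $vA=\Sigma^{-1}+\Ot(\delta)$;
\item[(II)] $\delta^2\ge D^{-1/2}(\log D)^{-C}$ and $v=\Ot(1)$.
\end{enumerate}
If (II) holds for infinitely many $D$, then the projection of $x$ onto some $(d-1)$-dimensional subspace is Gaussian.
\end{lemma}

\begin{proof}
Let $\varepsilon=\Ot(\delta)=o(1)$ bound the three quantities in \eqref{eq:three}. Let $\mathcal H_D$ be a $(d-1)$-dimensional subspace orthogonal to $b$. For unit vectors $q\in\mathcal H_D$,
\begin{equation}\label{eq:perp}
v\Sigma Aq=q+O(\varepsilon).
\end{equation}
Thus $|v|M\gtrsim1$, and Lemma \ref{lem:log} gives $|v|\gtrsim1/\log D$.

Multiply the middle relation in \eqref{eq:three} by $u^\top$ on the left, and use the other two. This gives $\|u\|\lesssim\varepsilon\|u\|+\varepsilon|v|+\varepsilon\|u\|^2/|v|$. So $\omega=\|u\|/|v|$ satisfies
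\[
\omega\lesssim\varepsilon(1+\omega^2).
\]
If $\omega\le1$, then $\omega\lesssim\varepsilon$ and $ub^\top=(u/v)(vb)^\top=O(\varepsilon^2)$, which gives (I). If $\omega>1$, then $\varepsilon\omega\gtrsim1$. By Lemma \ref{lem:coef},
\[
1/\log D\lesssim|v|\lesssim\varepsilon\|u\|=\Ot(\delta^2\sqrt D),
\]
which gives (II).

Suppose that (II) holds along a subsequence, and fix $j\ge3$. For a unit vector $q\in\mathcal H_D$ we have $T_\theta q=Aq$. The part linear in $\theta$ of the polynomial in Lemma \ref{lem:coef} then shows that $vK_j(Aq)=\Ot(\delta)$. By homogeneity and $v=\Ot(1)$,
\[
K_j(vAq)=v^{j-2}\cdot vK_j(Aq)=\Ot(\delta).
\]
By \eqref{eq:perp}, $K_j(\Sigma^{-1}q)\to0$ uniformly over such $q$. Pass to a further subsequence on which $\mathcal H_D$ converges to a subspace $\mathcal H$. Then $K_j$ vanishes on $\Sigma^{-1}\mathcal H$ for every $j\ge3$. Hence the restriction of $\Lambda$ to $\Sigma^{-1}\mathcal H$ is a quadratic polynomial near $0$, and the projection of $x$ onto that subspace is Gaussian.
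\end{proof}

\subsection{Theorem \ref{thm:single}}\label{app:single}

\begin{proof}[Proof of Theorem \ref{thm:single}(a) and (b)]
Let $n=k-2\ge1$. For $\alpha,\beta>0$, elementary calculus gives
\begin{equation}\label{eq:calc}
\min_{v\ne0}\Big(\beta v^{-2n}+\frac{\alpha v^2}D\Big)=(n+1)\,\beta^{\frac1{n+1}}\Big(\frac\alpha{nD}\Big)^{\frac n{n+1}},
\end{equation}
attained at $v^{2n+2}=n\beta D/\alpha$. This is the main term of \eqref{eq:main}.

\emph{Upper bound.} Take the positive minimizer $v$, a matrix $B$ attaining the minimum that defines $\beta$, and
\[
u=b=0,\qquad A=v^{-1}\Sigma^{-1}(I_d-v^{-n}B).
\]
For $\|q\|\le\sqrt v$ we have $\|t\|\lesssim v^{-1/2}$ and $q^\top Aq\lesssim1$. Since $\nabla\Lambda(t)=\Sigma t+K_k(t)+O(\|t\|^k)$,
\[
G-y=v^{-n}\theta^\top\Big(K_k(\Sigma^{-1}q)-Bq+O\big((1+\|q\|^k)/v\big)\Big),\qquad w^\top S(t)w=(1+o(1))\,v^2\theta^\top\Sigma\theta .
\]
By Lemma \ref{lem:soft}, these queries contribute at most $(1+o(1))(\beta v^{-2n}+\alpha v^2/D)$ to $L$.

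For the other queries, $|\widehat y|\le v\|\theta\|\max_i\|x_i\|$ gives $\ell\lesssim\|\theta\|^2(v^2D+\|q\|^2)$. Since $q$ has an exponential moment and $v$ grows as a power of $D$, their contribution is $O(D^{-2})$. This proves the upper bound in (a) and (b).

\emph{Lower bound.} Choose heads with $L\le L_1^*(D)+D^{-2}$. By the upper bound, $\delta^2=O(D^{-n/(n+1)})$, so Lemma \ref{lem:cases} applies. If case (II) occurs infinitely often, then $n=1$ and $P$ is degenerate. For the values of $D$ in case (II), the lower bound in (b) holds by the definition of that case. It remains to prove the lower bound in \eqref{eq:main} along any subsequence in case (I).

In case (I), $w/v\to\theta$ and $vT_\theta\to\Sigma^{-1}$ uniformly for bounded $\theta$. Hence, uniformly on bounded sets of $(\theta,q)$,
\begin{equation}\label{eq:nonlin}
w^\top K_k(T_\theta q)=v^{-n}\big(\theta^\top K_k(\Sigma^{-1}q)+o(1)\big).
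\end{equation}
The left side tends to zero by Lemma \ref{lem:coef}, and $K_k\ne0$. Therefore $|v|\to\infty$.

Fix a large $R$ and restrict to $\|\theta\|,\|q\|\le R$. There $t$ and $q^\top Aq$ are $O(1/|v|)$. By \eqref{eq:nonlin}, uniformly,
\[
G-y=(T_\theta^\top\Sigma w-\theta)^\top q+v^{-n}\big(\theta^\top K_k(\Sigma^{-1}q)+o(1)\big),\qquad w^\top S(t)w=v^2\big(\theta^\top\Sigma\theta+o(1)\big).
\]
For each $\theta$, the first term of $G-y$ is linear in $q$. Define $\alpha_R=\E[\theta^\top\Sigma\theta\,\mathbf 1_{\{\|\theta\|,\|q\|\le R\}}]$ and
\[
\beta_R=\E_\theta\Big[\mathbf 1_{\{\|\theta\|\le R\}}\min_{a\in\R^d}\E_q\big[\mathbf 1_{\{\|q\|\le R\}}\big(\theta^\top K_k(\Sigma^{-1}q)-a^\top q\big)^2\big]\Big].
\]
The error term in Lemma \ref{lem:soft} is $O(|v|/D)=o(|v|/\sqrt D)$. That lemma and the triangle inequality in $L^2$ therefore give
\[
L\ge(1-o(1))\big(\beta_Rv^{-2n}+\alpha_Rv^2/D\big).
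\]
Apply \eqref{eq:calc} with $\alpha_R,\beta_R$, let $D\to\infty$, and then let $R\to\infty$. Clearly $\alpha_R\to\alpha$. The inner minimum in $\beta_R$ is $\theta^\top\Gamma_R\theta$, where $\Gamma_R$ is a Schur complement in the truncated second-moment matrix of $(K_k(\Sigma^{-1}q),q)$. Since $\Sigma\succ0$, $\Gamma_R$ converges to the untruncated Schur complement $\Gamma$. As $\beta=\E\,\theta^\top\Gamma\theta$, we get $\beta_R\to\beta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:single}(c)]
Now Lemma \ref{lem:soft} holds for every $t_0$. With $s=t^\top\Sigma t$,
\[
\nabla\Lambda(t)=\Sigma t,\qquad \E W_1^2=e^s,\qquad S(t)=e^s(\Sigma+\Sigma tt^\top\Sigma).
\]
Define $\mathcal C(v)=v^2\,\E[\theta^\top S(\Sigma^{-1}q/v)\theta]$. It is infinite for $0<v^2\le2$. For $v^2>2$, put $z=v^2/(v^2-2)=e^{2\tau}$. Gaussian integration gives
\[
\mathcal C(v)=\alpha\big(v^2z^{d/2}+z^{d/2+1}\big)=\alpha\,e^{(d+2)\tau}\coth\tau .
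\]
So $\min_v\mathcal C(v)=\alpha c_d$. The inequalities $\coth\tau>1/\tau$ and $e^{(d+2)\tau}\ge e(d+2)\tau$ give $c_d>e(d+2)$.

\emph{Upper bound.} Take the negative minimizer $v<-\sqrt2$, with $A=\Sigma^{-1}/v$ and $u=b=0$. Then $G=y$. By Lemma \ref{lem:soft}, $D\ell(\theta,q)\to v^2\theta^\top S(t)\theta$ for each $(\theta,q)$. We claim that
\begin{equation}\label{eq:dom}
D\,\ell(\theta,q)\lesssim\|\theta\|^2(1+s)e^s .
\end{equation}
The right side is integrable because $v^2>2$. So \eqref{eq:dom} implies $DL\to\alpha c_d$ by dominated convergence.

Since $v<0$, the number $W_0=e^{q^\top Aq-\Lambda(t)}$ is at most $1$. We have
\[
\widehat y-y=v\,\theta^\top\frac{D\bar\psi-W_0\Sigma t}{D\bar W+W_0}.
\]
As $\E\|\bar\psi\|^2\lesssim(1+s)e^s/D$, the contribution of the event $\{\bar W\ge1/2\}$ satisfies \eqref{eq:dom}.

Let $\mathcal E=\{\bar W<1/2\}$ and $m=De^{-s}$. Chernoff's bound, with $e^{-\lambda W}\le1-\lambda W+\lambda^2W^2/2$ and $\lambda=e^{-s}/2$, gives $\mathbb P(\mathcal E)\le e^{-m/8}$. We always have $(\widehat y-y)^2\lesssim\|\theta\|^2(\max_i\|x_i\|^2+s)$. Also $\E(\max_i\|x_i\|^2-C\log D)_+\le1/D$ for large $C$. So $\mathcal E$ contributes to $\ell$ at most
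\[
C\|\theta\|^2\big((\log D+s)e^{-m/8}+1/D\big).
\]
Since $\log D=s+\log m$, we have $(\log D+s)e^{-m/8}\lesssim(1+s)/m=(1+s)e^s/D$. This proves \eqref{eq:dom}.

\emph{Lower bound.} Choose heads with $L\le L_1^*(D)+D^{-2}$. Then $L=O(1/D)$, so case (I) of Lemma \ref{lem:cases} holds for all large $D$. Pass to a subsequence along which $DL$ tends to its lower limit and $v\to v_\infty\in[-\infty,\infty]$.

Suppose that $v_\infty\ne0$. Then $A\to\Sigma^{-1}/v_\infty$ and $b\to0$, with the convention $1/(\pm\infty)=0$. For each fixed $(\theta,q)$, Lemma \ref{lem:soft} gives
\[
\sqrt{D\,\ell(\theta,q)}\ge|v|\Big(\sqrt{\theta^\top S(\Sigma^{-1}q/v_\infty)\theta}-o(1)\Big).
\]
By Fatou's lemma, $v_\infty$ is finite and $\lim DL\ge\mathcal C(v_\infty)\ge\alpha c_d$.

It remains to exclude $v_\infty=0$. In that case $N\to0$. Choose $C$ such that $\max_i\|x_i\|\le C\sqrt{\log D}$ with probability at least $1/2$. Fix a unit vector $\nu$, and let $\lambda=5+4CN\sqrt{\log D}$. Suppose that this event occurs, that $\theta\in\mathbb B(\nu,1/4)$, and that $q\in\mathbb B(\lambda\nu,1)$. Then
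\[
y\ge\tfrac34\lambda-\tfrac54,\qquad |\widehat y|\le2CN\sqrt{\log D}+N(\lambda+1).
\]
Once $N\le1/4$, this gives $y-\widehat y\ge1$. The three conditions hold together with probability at least $ce^{-C'\lambda^2}=D^{-o(1)}$, which contradicts $L=O(1/D)$.
\end{proof}

\subsection{Theorem \ref{thm:multi}}\label{app:multi}

\begin{proof}[Proof of Theorem \ref{thm:multi}]
Use two heads with $u=b=0$ and
\[
(A_1,v_1)=(\eta\Sigma^{-1},1/\eta),\qquad (A_2,v_2)=(0,-1/\eta),
\]
and give any further heads zero value weights. Write $(x_{D+1},y_{D+1})=(q,0)$ and $s_i=x_i^\top\Sigma^{-1}q$. The prediction is $(a(\eta)-a(0))/\eta$, where
\[
a(\eta)=\frac{\sum_{i\le D+1}y_ie^{\eta s_i}}{\sum_{i\le D+1}e^{\eta s_i}} .
\]
The derivative $a'(\eta)$ is the covariance of $y_i$ and $s_i$ under the softmax weights. It is bounded by $2\max_i|y_i|\max_i|s_i|$, which is square integrable. So for fixed $D$ the prediction converges in $L^2$ to $a'(0)$ as $\eta\to0$, and $L_h^*(D)\le\E(a'(0)-y)^2$.

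Let $\tilde y_i=y_i-\theta^\top\mu$ and $\tilde s_i=s_i-\mu^\top\Sigma^{-1}q$. Shifts do not change a covariance, so
\[
a'(0)=\frac1{D+1}\sum_{i\le D+1}\tilde y_i\tilde s_i-\frac{1}{(D+1)^2}\sum_{i\le D+1}\tilde y_i\sum_{i\le D+1}\tilde s_i .
\]
Given $(\theta,q)$, the variables $\tilde y_i$ and $\tilde s_i$ with $i\le D$ are centered. Their fourth moments show that $a'(0)$ differs from $D^{-1}\sum_{i\le D}\tilde y_i\tilde s_i$ by $O(1/D)$ in $L^2$. The summands of this average are conditionally i.i.d.\ with mean $y$, so its mean squared error is exactly $\gamma/D$. This proves \eqref{eq:two}.

For centered Gaussian $P$, Isserlis' formula gives
\[
\gamma=\E\big[(\theta^\top\Sigma\theta)(q^\top\Sigma^{-1}q)+(\theta^\top q)^2\big]=\alpha(d+1).
\]
The comparisons now follow from Theorem \ref{thm:single}.
\end{proof}

\subsection{Nonzero Mean: Theorem \ref{thm:mean}}\label{app:mean}

\begin{proof}[Proof of Theorem \ref{thm:mean}]
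It suffices to consider heads with $\delta\le\delta_0$. By Lemma \ref{lem:coef} with $j=1$, the coefficients of $(u+v\theta)^\top\mu$ are $\Ot(\delta)$. Since $\mu\ne0$, this gives $v=\Ot(\delta)$. Apply the middle relation in \eqref{eq:three} to a unit vector orthogonal to $b$, and use Lemma \ref{lem:log}:
\[
1\le\|\Sigma\|\,|v|\,M+\Ot(\delta)=\Ot(\delta).
\]
Hence $\sqrt L+1/D\ge(\log D)^{-C'}$ for a constant $C'$ that does not depend on the weights. For large $D$ this gives $L\ge(\log D)^{-2C'-1}$.
\end{proof}

\end{document}
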